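# Backpropagation Meets quasi-Newton: BFGS Computes the Hypergradient, and L-BFGS Can Fail Almost Everywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods are attractive lower-level solvers in bilevel optimization. Their matrices need not approach the inverse Hessian, so existing methods obtain the hypergradient from extra updates or a second solve. We ask whether one can instead backpropagate through the unmodified run. Existing guarantees for this require a contraction, which BFGS need not be. We prove three results under only the standard smoothness and strong convexity assumptions.

First, for any initial matrix and any limiting stepsize $\gamma\in(0,1]$, convergence of the BFGS iterates forces convergence of their Jacobians at root rate at most $1-\gamma$, outside countably many Lipschitz hypersurfaces of parameters. Second, after a gradient warm-up, $T$ unit steps give a mean-square Jacobian error of order $(Cn\ln(2\kappa)/T)^{T/4}$, where $n$ is the lower-level dimension, $\kappa$ is the condition number and $C$ is absolute. Third, discarding old secant pairs can destroy convergence. On a smooth, well-conditioned planar problem, L-BFGS with memory one converges like $0.9^t$, while its derivatives grow at least like $1.29^t$ for almost every parameter.

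## 1 Introduction

Hyperparameter optimization, data cleaning and meta-learning all lead to the bilevel optimization (BLO) problem

$$\min_{x\in\mathbb R^m}\ \Phi(x):=F(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}f(x,y).\tag{1}$$

We take the lower-level (LL) objective $f$ to be strongly convex in $y$. With $G=\nabla_yf$, the hypergradient is

$$\nabla\Phi(x)=\nabla_xF+(Dy^*)^T\nabla_yF,\qquad Dy^*=-[\nabla^2_{yy}f]^{-1}\partial_xG,\tag{2}$$

evaluated at $(x,y^*(x))$. Computing it involves two tasks: finding $y^*$ and applying the inverse Hessian.

A quasi-Newton run appears to do both. SHINE (Ramzi et al., 2022) substitutes the final quasi-Newton matrix into (2). That matrix is reliable only in directions the run has explored, so the guarantees for SHINE use a linear independence assumption or additional updates. In qNBO, Fang et al. (2025) correct the inversion with a second quasi-Newton loop. Their bound on its squared error is $O(1/Q)$ after $Q$ steps, although the LL iterates converge superlinearly.

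A third option is *unrolling*: apply automatic differentiation to the LL run, and use the Jacobian $Dy_t$ of the iterate in place of $Dy^*$. This is well understood for contractions (Gilbert, 1992; Griewank et al., 1993; Grazzi et al., 2020). For BFGS there are two obstacles. The update divides by a quantity that tends to zero, so the iteration is singular at its limit. Also, the step may expand errors in unexplored directions forever. The iterates do not see those directions, but their derivatives can. This leads to our question:

*Does an unmodified quasi-Newton run compute the hypergradient when it is differentiated, and how fast?*

### 1.1 Main contributions

- **Full memory gives convergence (Theorem 3.3).** Outside a thin set of parameters, the Jacobians of a convergent BFGS run converge at least at the root rate of the iterates. We assume no contraction, no convergence of the matrices and no algebraic structure on $f$. The run need not be superlinear. In particular, the theorem covers the damped stepsize $\gamma=0.1$ used in the learning experiments of Fang et al. (2025).

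- **An explicit rate (Theorem 3.5).** With unit steps, $O(n\ln(2\kappa)+\ln(1/\epsilon))$ iterations give mean-square Jacobian error $\epsilon$ over a cube of parameters. The size of the cube enters only through a logarithm. To our knowledge, this is the first non-asymptotic superlinear bound for the derivatives of a quasi-Newton method. It yields a BLO algorithm with a single inner loop (Corollary 3.7).

- **Limited memory can fail almost everywhere (Theorem 3.6).** We exhibit a problem, a stepsize and an initial matrix for which BFGS and memory-one L-BFGS both converge at every parameter. The BFGS derivatives converge at all but countably many parameters. The L-BFGS derivatives diverge exponentially at almost all of them.

### 1.2 Additional related work

**Differentiation of iterative methods.** The closest work is Griewank et al. (1993), which treats secant methods such as Broyden's and DFP. It assumes $\|I-H_t\nabla^2_{yy}f\|\le\delta<1$, and its rate is governed by this contraction factor. Later results cover nonsmooth contractions (Bolte et al., 2022), time-varying updates (Mehmood & Ochs, 2024) and transient growth of the derivative error (Scieur et al., 2022; Mehmood et al., 2026). Bolte et al. (2023) treat superlinear methods given by a $C^1$ map with vanishing Jacobian at the solution. This includes Newton's method but not BFGS.

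**Quasi-Newton methods and dynamics.** We use the potential of Byrd & Nocedal (1989) and the explicit rates of Rodomanov & Nesterov (2021). Chaos in renormalized optimization algorithms was studied by Pronzato et al. (2000), and its effect on gradients by Metz et al. (2021). Our proofs also adapt three classical tools: invariant cones, Landau–Kolmogorov interpolation, and the ergodic theory of generalized Boole maps (Aaronson, 1978; Umeno & Okubo, 2016).

## 2 Proposed framework

The inverse BFGS update is

$$\mathcal U(H,s,v)=\Big(I-\frac{sv^T}{s^Tv}\Big)H\Big(I-\frac{vs^T}{s^Tv}\Big)+\frac{ss^T}{s^Tv}.\tag{3}$$

Algorithm 1 is the LL subroutine of qNBO. The constant $L$ is defined in Assumption 3.1.

> **Algorithm 1: gradient steps and BFGS steps for the LL problem**
>
> **Input:** $x$, $\bar y$, $H_0\succ0$, stepsizes $\gamma_t>0$, integers $P,T$.
>
> 1. Obtain $y_0$ by $P\ge0$ gradient steps of size $1/L$ from $\bar y$.
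> 2. For $t=0,\dots,T-1$, write $g_t=G(x,y_t)$ and stop if $g_t=0$. Otherwise set
> $$s_t=-\gamma_tH_tg_t,\quad y_{t+1}=y_t+s_t,\quad v_t=g_{t+1}-g_t,\quad H_{t+1}=\mathcal U(H_t,s_t,v_t).$$

L-BFGS with memory one (Liu & Nocedal, 1989) uses $H_{t+1}=\mathcal U(H_0,s_t,v_t)$ instead.

We write $Dy_t$ for the Jacobian of $y_t$ in $x$, with $\bar y$, $H_0$ and the stepsizes held fixed. The matrices $H_t$ *are* differentiated. If the run stops at step $j$, we put $y_t=y_j$ and $Dy_t=Dy_j$ for $t\ge j$, as automatic differentiation would. The hypergradient estimate is

$$\tilde\nabla\Phi(x)=\nabla_xF(x,y_T)+(Dy_T)^T\nabla_yF(x,y_T).\tag{4}$$

> **Algorithm 2: BLO by backpropagation through BFGS**
>
> **Input:** $x_0,\bar y_0$, radius $\ell$, stepsize $\alpha$, tolerance $\epsilon$, integer $T$.
>
> For $k=0,1,\dots$:
>
> 1. Draw $\tilde x_k$ uniformly from $x_k+[-\ell,\ell]^m$.
> 2. Run Algorithm 1 from $(\tilde x_k,\bar y_k)$ with $P=0$, $H_0=I/L$ and $\gamma_t=1$. Set $\bar y_{k+1}=y_T$ and $u_k=\tilde\nabla\Phi(\tilde x_k)$.
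> 3. If $\|u_k\|\le\frac34\sqrt\epsilon$, return $\tilde x_k$. Otherwise set $x_{k+1}=x_k-\alpha u_k/\|u_k\|$.

**Implementation.** Reverse-mode differentiation evaluates (4) with one vector–Jacobian product of $G$ per step. With the two-loop recursion, the remaining work is $O(nT^2)$. No linear system is solved. All results below concern exact arithmetic.

## 3 Theoretical analysis

### 3.1 Assumptions

**Assumption 3.1.** The map $G=\nabla_yf$ is $C^1$, with $\mu I\preceq\nabla^2_{yy}f\preceq LI$ and $\|\partial_xG\|\le L$. Its Jacobian $DG$ is $\rho$-Lipschitz in $(x,y)$.

This is the LL assumption of Fang et al. (2025) with the constants merged. Put $\kappa=L/\mu$, so that $\|Dy^*\|\le\kappa$. The next assumption is needed only in Corollary 3.7.

**Assumption 3.2.** The gradient $\nabla F$ is $L_F$-Lipschitz, $\|\nabla_yF\|\le C_F$, and $\inf\Phi>-\infty$.

Under both assumptions $\nabla\Phi$ is Lipschitz (Ghadimi & Wang, 2018). We denote its constant by $L_\Phi$.

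### 3.2 Convergence results

Call a subset of $\mathbb R^m$ *thin* if it is covered by countably many Lipschitz graphs over hyperplanes. A thin set has measure zero, and it is countable when $m=1$.

**Theorem 3.3 (full memory).** *Let Assumption 3.1 hold. Fix any $\bar y$, $P$ and $H_0\succ0$, and any stepsizes $\gamma_t\to\gamma\in(0,1]$. There is a thin set $N$ such that, for every $x\notin N$ with $y_t(x)\to y^*(x)$,*

$$\limsup_{t\to\infty}\|Dy_t(x)-Dy^*(x)\|^{1/t}\le1-\gamma .$$

The number $1-\gamma$ is exactly the root rate of the iterates, unless the run stops. The set $N$ can contain a hyperplane (Section 4.1).

**Corollary 3.4 (line search).** *Let Assumption 3.1 hold. Let $\gamma_t$ be the first of $1,\beta,\beta^2,\dots$, with $0<\beta<1$, that satisfies the Armijo condition with a constant in $(0,\frac12)$. Then, for any $\bar y$ and $H_0\succ0$, $Dy_t\to Dy^*$ R-superlinearly outside a thin set.*

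*Proof.* For every $x$, the iterates converge and the unit step is eventually accepted (Byrd & Nocedal, 1989). Thus only countably many stepsize sequences occur, and each tends to $1$. Apply Theorem 3.3 to each sequence and take the union of the thin sets. ∎

The next result is non-asymptotic.

**Theorem 3.5 (explicit rate).** *There is an absolute constant $C\ge1$ with the following property. Let Assumption 3.1 hold, and take $H_0=I/L$ and $\gamma_t=1$. Let $x$ be uniform on a cube $\bar x+[-\ell,\ell]^m$. Suppose that $\|y_0-y^*\|\le R$ on this cube, where $R>0$ and $10\kappa^2\rho R\le\mu$. Then, for all $T\ge n\ln(2\kappa)$,*

$$\mathbb E\,\|Dy_T-Dy^*\|_F^2\le m\Big(1+\frac R\ell\Big)\Big(\frac{Cn\ln(2\kappa)}T\Big)^{T/4},\tag{5}$$

*and $\|y_T-y^*\|\le R\,(Cn\ln(2\kappa)/T)^{T/2}$ on the whole cube.*

The warm-up ensures the hypothesis, because $\|y_0-y^*\|\le(1-1/\kappa)^P\|\bar y-y^*\|$. For quadratic $f$ we have $\rho=0$, and no warm-up is needed.

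We now turn to limited memory. For $0<\gamma<1$ and $1<\gamma h<2$, put

$$a=\gamma h-1,\quad b=1-\gamma,\quad \vartheta=\frac{b(1-b)}{a+b},\quad \zeta=\sqrt{\frac{a(1+a)}{a+b^2}},$$

$$q=\frac{a+b\zeta}{1+\zeta}<1,\qquad \Lambda=1+2\sqrt{\vartheta(1-\vartheta)}>1 .$$

**Theorem 3.6 (limited memory).** *For every such $(\gamma,h)$ there is a $C^\infty$ function $f:\mathbb R\times\mathbb R^2\to\mathbb R$ satisfying Assumption 3.1, with $y^*\equiv0$ and $\kappa$ arbitrarily close to $1$, for which the following hold. Take $y_0=(1,0)$, $H_0=hI$ and $\gamma_t=\gamma$.*

*(i) L-BFGS with memory one converges linearly for every $x$. For almost every $x$,*

$$\|y_t\|^{1/t}\to q,\qquad\liminf_{t\to\infty}\big(\|Dy_{t-1}\|+\|Dy_t\|\big)^{1/t}\ge q\Lambda .$$

*(ii) BFGS converges linearly for every $x$, and $\limsup\|Dy_t\|^{1/t}\le1-\gamma$ for all but countably many $x$.*

For $\gamma=0.1$ and $h=19$, we get $q=0.9$ and $q\Lambda=0.9(1+\sqrt{0.19})>1.29$. By continuity, divergence occurs on an open set of pairs $(\gamma,h)$. For these two values, every L-BFGS step from the third on satisfies the strong Wolfe conditions with constants $0.05$ and $0.9$.

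**Discussion on convergence rate and complexity.** Theorem 3.5 gives the following guarantee for problem (1).

**Corollary 3.7.** *Let Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1)$. Take $R>0$ with $10\kappa^2\rho R\le\mu$, and suppose $\|\bar y_0-y^*(x_0)\|\le R/2$. Set*

$$\alpha=\min\Big\{\frac{\sqrt\epsilon}{4L_\Phi},\frac R{8\kappa}\Big\},\qquad \ell=\frac\alpha{\sqrt m},\qquad K=1+\Big\lfloor\frac{8(\Phi(x_0)-\inf\Phi)}{\alpha\sqrt\epsilon}\Big\rfloor,$$

$$T\ge16Cn\ln(2\kappa)+\log_2\Big(4+\frac{64KC_F^2m(1+R/\ell)}{\delta\epsilon}+\frac{16\kappa L_FR}{\sqrt\epsilon}\Big).$$

*With probability at least $1-\delta$, Algorithm 2 returns within $K$ iterations a point with $\|\nabla\Phi\|^2\le\epsilon$.*

In the usual scaling, where only $\mu$ varies, $L_\Phi=O(\kappa^3)$. For $\epsilon\le\kappa^{-2}$, the total number of gradients and vector–Jacobian products is therefore

$$O\Big(\kappa^3\epsilon^{-1}\Big[n\ln(2\kappa)+\ln\frac m{\delta\epsilon}\Big]\Big).$$

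**Theoretical comparisons.** The bounds for unrolled gradient descent need $\tilde O(\kappa)$ inner steps (Grazzi et al., 2020). Unrolled accelerated methods need $\tilde O(\sqrt\kappa)$ steps on quadratics (Scieur et al., 2022). In Theorem 3.5 the dependence on $\kappa$ is logarithmic. The factor $n$ is inherited from the bound for the iterates.

The gradient complexity proved for qNBO is $\tilde O(\kappa^6\epsilon^{-2})$, although qNBO avoids products with $\nabla^2_{yy}f$. We do not claim an improvement over implicit differentiation with conjugate gradients. Nor do we improve on the dimension-free bound $\tilde O(\kappa^{7/2}\epsilon^{-1})$ (see Chen et al., 2026) when $n>\sqrt\kappa$.

## 4 Toy examples

### 4.1 The thin set cannot be removed

Take $f=\frac12\|y\|^2-x^{(1)}y^{(2)}$ with $n=2$, $y_0=(1,0)$ and $H_0=\mathrm{diag}(1,3)$. Let $\gamma_t\in(0,1)$ tend to any $\gamma\in(0,1]$. Put $r_t=(H_t-I)g_t$. Identity (8) below gives

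$$r_{t+1}=-(H_{t+1}-I)r_t,\qquad g_{t+1}=(1-\gamma_t)g_t-\gamma_tr_t .$$

On the hyperplane $x^{(1)}=0$ we have $r_t=0$ and $H_t=H_0$, so the iterates converge. Differentiating in $x^{(1)}$ there gives $\|r_t'\|=2^{t+1}$. The second recursion then implies $\limsup\|Dy_t\|^{1/t}\ge2$.

### 4.2 The matrices must be differentiated

Take $f=\frac12\|y\|^2-x^Ty$ with $m=n\ge2$, $y_0=0$ and $H_0=hI$. Use a constant stepsize $\gamma\in(0,1)$ with $\gamma h>2$. For $x\ne0$ and $t\ge1$,

$$y_t=x+(1-\gamma)^{t-1}(\gamma h-1)x,\qquad H_t=hI+(1-h)\frac{xx^T}{\|x\|^2}.$$

Thus $Dy_t\to I=Dy^*$. Reusing the matrix in (2) estimates $Dy^*$ by $H_t$, which has error $h-1$ at every $x\neq0$. Backpropagating with the matrices held fixed gives the error $\|\prod_{j<t}(I-\gamma H_j)\|=(\gamma h-1)^t$, which diverges.

## 5 Conclusion

A convergent BFGS run yields the hypergradient under backpropagation, outside a thin set of parameters, even when its matrices are wrong and its convergence is only linear. With unit steps, the mean-square error has an explicit superlinear bound. Memory-one L-BFGS shows that discarding secant pairs can make the derivatives diverge almost everywhere. We have not settled L-BFGS with larger memory or with adaptive scaling of $H_0$.

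## A Outline of appendix

Appendix B.1 collects known facts about BFGS. Appendices B.2, B.3 and B.4 prove Theorems 3.3, 3.5 and 3.6. Appendix C proves Corollary 3.7. Symbols introduced inside a proof are local to it.

## B Proof of the results in Section 3.2

### B.1 Results on the BFGS method

Write $B_t=H_t^{-1}$, $A_t=\nabla^2_{yy}f(x,y_t)$ and $A_*=\nabla^2_{yy}f(x,y^*)$. Let $J_t=\int_0^1\nabla^2_{yy}f(x,y_t+us_t)\,du$, so that $v_t=J_ts_t$. BFGS commutes with linear changes of the variable $y$. It satisfies the secant equation $H_{t+1}v_t=s_t$, and

$$B_{t+1}=B_t-\frac{B_ts_ts_t^TB_t}{s_t^TB_ts_t}+\frac{v_tv_t^T}{s_t^Tv_t},\qquad \frac{\det H_{t+1}}{\det H_t}=\lambda_t:=\frac{s_t^TB_ts_t}{s_t^Tv_t}.\tag{6}$$

If $v_t=s_t$, then $H_{t+1}-I=Q_t(H_t-I)Q_t$, where $Q_t$ is the orthogonal projector onto $s_t^\perp$.

Differentiate $g_t=G(x,y_t)$ and $0=G(x,y^*)$, and subtract. For every unit vector $e$, this gives

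$$\mu\|(Dy_t-Dy^*)e\|\le\|Dg_t\,e\|+\rho(1+\kappa)\|y_t-y^*\|.\tag{7}$$

**Lemma B.1** (Byrd & Nocedal, 1989, Theorem 3.2). *If $\sum_t\|v_t-A_*s_t\|/\|s_t\|<\infty$, then $H_t$ and $B_t$ are bounded, and $\|(B_t-A_*)s_t\|/\|s_t\|\to0$.*

**Lemma B.2** (Rodomanov & Nesterov, 2021). *Let $\mu=1$, $\rho\le1$, $H_0=I/\kappa$ and $\gamma_t=1$. Put $\nu_t=(g_t^TA_t^{-1}g_t)^{1/2}$ and suppose $\nu_0\le1/(10\kappa)$. Then $\frac23A_t\preceq B_t\preceq\frac32\kappa A_t$ and $\nu_t\le\sqrt{3/2}\,\nu_0$ for all $t$. For $t\ge1$,*

$$\nu_t\le\Big[\tfrac52\big(e^{\frac{13n}{6t}\ln(2\kappa)}-1\big)\Big]^{t/2}\sqrt{3\kappa/2}\;\nu_0 .$$

These are Lemmas 5.2–5.4 of that paper, with its quantities $\xi_t$ bounded by $3/2$. That bound follows by induction from its Corollary 5.1 and Lemma 5.3, which give $\ln\xi_{t+1}\le(3/2)^{3/2}\,2\kappa\nu_0<\ln(3/2)$.

### B.2 Proof of Theorem 3.3

We compare two runs that both converge. Their difference obeys an almost triangular recursion. If its expanding part ever dominated, the two runs could not both converge at rate $1-\gamma$. So the difference contracts, and this bounds the derivative along any direction from which other such parameters approach.

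**Step 1: A single run.** Put $E_t=H_t-I$, $r_t=E_tg_t$, $d_t=H_tg_t=g_t+r_t$ and $w_t=(J_t-I)d_t$. Then

$$g_{t+1}=(1-\gamma_t)g_t-\gamma_t(r_t+w_t),\qquad r_{t+1}=-E_{t+1}(r_t+w_t)-(1-\gamma_t)w_t .\tag{8}$$

The first identity is $g_{t+1}=g_t-\gamma_tJ_td_t$. For the second, rewrite this as $g_{t+1}=(1-\gamma_t)J_td_t-(r_t+w_t)$. Then apply $E_{t+1}$, using the secant equation in the form $E_{t+1}J_td_t=-w_t$.

Let $\Omega$ be the set of parameters whose run converges to $y^*$ and never stops.

**Lemma B.3.** *Let $x\in\Omega$, and choose coordinates with $A_*=I$. Then $H_t$ and $B_t$ are bounded, $\|r_t\|/\|g_t\|\to0$, and $\|g_{t+1}\|/\|g_t\|\to1-\gamma$. Moreover $E_{t+1}-E_t\to0$, and each ordered singular value of $E_t$ converges.*

*Proof.* We have $\epsilon_t:=\|J_t-I\|\to0$. Let $X=\|B_ts_t\|^2/s_t^TB_ts_t$ and $Y=s_t^TB_ts_t/\|s_t\|^2$, so that $X\ge Y$. Put

$$\omega_t=(X-Y)+(Y-1-\ln Y)\ge0 .$$

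By (6), the positive quantity $\operatorname{tr}B_t-\ln\det B_t$ changes by $-\omega_t+O(\epsilon_t)$ in step $t$. Hence $\sum_{t<T}\omega_t=o(T)$.

The ratio $\theta_t=\|r_t\|/\|g_t\|$ satisfies $\theta_t^2=1-2/X+1/(XY)$. It tends to zero with $\omega_t$, and always $\theta_t\le1+1/Y\le1+e^{1+\omega_t}$. By (8),

$$\|g_{t+1}\|/\|g_t\|\le|1-\gamma_t|+\gamma_t\big(\theta_t+\epsilon_t(1+\theta_t)\big).$$

For fixed $q\in(1-\gamma,1)$ and large $t$, the right side is at most $qe^{C_q\omega_t}$. Thus $g_t\to0$ R-linearly, and $\sum\epsilon_t<\infty$. Lemma B.1 and (8) now give the first three claims.

Finally, $E_{t+1}=Q_tE_tQ_t+O(\epsilon_t)$. Multiplication by $Q_t$ increases no singular value, and the errors are summable, so the singular values converge. Also $E_ts_t=-H_t(B_t-I)s_t=o(\|s_t\|)$, so $E_{t+1}-E_t\to0$. ∎

**Step 2: The thin set.** A *tangent direction* of a set $S$ at $x$ is a limit of vectors $(\tilde x-x)/\|\tilde x-x\|$ with $\tilde x\in S$ tending to $x$. The following fact is classical.

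**Lemma B.4.** *For any $S\subset\mathbb R^m$, the points of $S$ at which the tangent directions do not span $\mathbb R^m$ form a thin set.*

*Proof.* Fix a countable dense set of unit vectors. At such a point $x$ there are a vector $e$ in this set and an integer $j$ such that $|e^T(\tilde x-x)|\le\frac12\|\tilde x-x\|$ for all $\tilde x\in S$ within distance $1/j$. Points that share $(e,j)$ and lie in a ball of diameter less than $1/j$ lie on a Lipschitz graph over $e^\perp$. ∎

For positive integers $M,j,K$, let $S(M,j,K)$ consist of those $x\in\Omega$ such that, for all $t\ge K$,

$$\|H_t\|,\|B_t\|\le M,\qquad\|g_t\|\le1/j,\qquad\|(H_t-A_*^{-1})g_t\|\le\|g_t\|/j .$$

Let $S_t$ be the set of parameters whose run stops at step $t$. Define $N$ as the union of the thin sets that Lemma B.4 assigns to these countably many sets.

If $x\in S_t\setminus N$, then $Dg_t(x)=0$, because $g_t$ vanishes on $S_t$. By (7), $Dy_t=Dy^*$. From now on, fix $x\in\Omega\setminus N$.

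**Step 3: The difference of two runs.** By Lemma B.3 there is an $M$ such that, for every $j$, we have $x\in S:=S(M,j,K)$ for all large $K$. Put $\eta=1/j$, and take $K$ so large that also $|\gamma_t-\gamma|\le\eta$ for $t\ge K$. Let $\tilde x\in S$ with $\|\tilde x-x\|\le\eta$.

For both runs, use the coordinates in which $A_*(x)=I$. A tilde marks the run at $\tilde x$, and $\Delta$ denotes its value minus the value at $x$. Constants $C$ depend only on $M,\mu,L,\rho$. For $t\ge K$, both runs satisfy

$$\|g_t\|+\|J_t-I\|\le C\eta,\quad\|r_t\|+\|w_t\|\le C\eta\|g_t\|,\quad\|g_{t+1}\|\le(1-\gamma+C\eta)\|g_t\|.\tag{9}$$

Define

$$b_t=\|g_t\|\big(\|\Delta H_t\|+\|\Delta x\|/\eta\big),\qquad\Sigma_t=\|\Delta g_t\|+\|\Delta r_t\|+b_t .$$

Strong convexity gives $\|\Delta y_t\|\le C(\|\Delta g_t\|+\|\Delta x\|)$. Since $\Delta s_t=-\gamma_t(\Delta g_t+\Delta r_t)$, we get $\|\Delta J_t\|\le C(\|\Delta x\|+\|\Delta g_t\|+\|\Delta r_t\|)$. Together with $\Delta w_t=(\tilde J_t-I)\Delta d_t+\Delta J_t\,d_t$, this yields

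$$\|g_t\|\|\Delta J_t\|+\|\Delta w_t\|\le C\eta\Sigma_t .$$

The update (3) is a Lipschitz function of $d_t/\|d_t\|$ and $J_t$. It is affine in $H_t$, with Lipschitz constant $\|I-s_tv_t^T/s_t^Tv_t\|^2\le1+C\eta$. The unit directions of the two runs differ by at most $2\|\Delta d_t\|/\|d_t\|$, and $\|d_t\|\ge\|g_t\|/C$. Therefore

$$\|g_t\|\big(\|\Delta H_{t+1}\|+\|\Delta x\|/\eta\big)\le b_t+C(\|\Delta g_t\|+\|\Delta r_t\|)+C\eta\Sigma_t .$$

Since also $\|\Delta H_{t+1}\|\le C$, it follows that

$$\|\Delta H_{t+1}(\tilde r_t+\tilde w_t)\|\le C\eta\|\Delta H_{t+1}\|(\|g_t\|+\|\Delta g_t\|)\le C\eta\Sigma_t .$$

Combining these bounds with (8) and (9), we obtain

$$\begin{aligned}
\|\Delta r_{t+1}+E_{t+1}\Delta r_t\|&\le C\eta\Sigma_t,\\
\|\Delta g_{t+1}\|&\le(1-\gamma)\|\Delta g_t\|+C\|\Delta r_t\|+C\eta\Sigma_t,\\
b_{t+1}&\le(1-\gamma)b_t+C(\|\Delta g_t\|+\|\Delta r_t\|)+C\eta\Sigma_t .
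\end{aligned}\tag{10}$$

**Step 4: An invariant cone.** Choose $q\in(1-\gamma,1)$ different from the limits of the singular values of $E_t$. Choose $\delta>0$ so small that $q+3\delta<1$ and, for large $t$, no singular value lies in $[q,q+3\delta]$.

Let $\Pi_t$ project onto the eigenvectors of the symmetric matrix $E_t$ whose eigenvalues exceed $q$ in modulus. For large $t$, $\Pi_t$ is a fixed continuous function of $E_t$. Hence $\Pi_{t+1}-\Pi_t\to0$.

Next choose $\varepsilon\in(0,1)$ small, then $\eta$ small, and finally $K$ so large that the spectral gap holds and $\|\Pi_{t+1}-\Pi_t\|\le\eta$ for $t\ge K$. Put

$$u_t=\|\Pi_t\Delta r_t\|,\quad z_t=\max\{\|(I-\Pi_t)\Delta r_t\|,\ \varepsilon\|\Delta g_t\|,\ \varepsilon^2b_t\},\quad W_t=\max\{u_t,z_t\}.$$

Then $\Sigma_t\le4W_t/\varepsilon^2$, and (10) gives

$$z_{t+1}\le\big(\max\{q,\,1-\gamma+C\varepsilon\}+C\eta\varepsilon^{-2}\big)W_t,\qquad u_{t+1}\ge(q+3\delta)u_t-C\eta\varepsilon^{-2}W_t .$$

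We take $\varepsilon$ and $\eta$ small enough that $1-\gamma+C\eta\le q$ in (9), and that

$$z_{t+1}\le(q+\delta)W_t,\qquad u_{t+1}\ge(q+3\delta)u_t-\delta W_t .$$

Suppose $u_t>z_t$ for some $t\ge K$. Then $u_{t+1}\ge(q+2\delta)u_t>z_{t+1}$, and by induction $u_{t+i}\ge(q+2\delta)^iu_t$ for all $i$. This is impossible, since (9) shows that $r_t$ and $\tilde r_t$ are both $O(q^t)$. Hence $W_t=z_t$ for all $t\ge K$, and

$$\varepsilon\|\Delta g_t\|\le(q+\delta)^{t-K}W_K .$$

The state at step $K$ is differentiable at $x$, so $W_K=O(\|\Delta x\|)$. Divide by $\|\Delta x\|$ and let $\tilde x\to x$ within $S$. This gives $\|Dg_t(x)e\|=O((q+\delta)^t)$ for every tangent direction $e$ of $S$ at $x$.

These directions span $\mathbb R^m$, because $x\notin N$. By (7), $\|Dy_t-Dy^*\|=O((q+\delta)^t)$. Since $q+\delta$ can be arbitrarily close to $1-\gamma$, the theorem follows. ∎

### B.3 Proof of Theorem 3.5

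Second derivatives of the iterates blow up where an earlier gradient is small. We show that a weighted integral of them nevertheless grows only exponentially in $T$. A determinant weight makes the base of the exponential absolute. Integration by parts then transfers the superlinear decay of $g_T$ to its derivative. In this proof, $C$ denotes absolute constants.

**Step 1: Normalization.** Enlarge $\rho$ to $\mu/(10\kappa^2R)$. Rescale $(x,y)$ by a common factor, and $f$ by another, so that $\mu=\rho=1$. Jacobians and the ratio $R/\ell$ are unchanged. Now $L=\kappa$ and $R=1/(10\kappa^2)$.

Since $\nu_0\le\kappa R$, Lemma B.2 applies throughout the cube. With $\sigma_t=(g_t^TH_tg_t)^{1/2}$, it gives

$$\frac{2}{3\kappa^2}I\preceq H_t\preceq\frac32I,\quad\sigma_t\le\frac1{6\kappa},\quad\|s_t\|\le\sqrt{\tfrac32}\,\sigma_t\le\frac1{4\kappa},\quad\sigma_T\le\Big(\frac{20n\ln(2\kappa)}T\Big)^{T/2}.\tag{11}$$

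Consequently $A_{t+1},J_t\preceq\frac54A_t\preceq2B_t$, and so $\lambda_t\ge\frac12$. By (6),

$$\prod_{j<t}\lambda_j\le(2\kappa)^n\le e^T .\tag{12}$$

In particular, fixed powers of $\kappa$ are at most $e^{CT}$. The bound on the iterates follows from $\|y_T-y^*\|\le\|g_T\|\le2\kappa\sigma_T$.

Fix a segment $\mathcal I$ of length $2\ell$ in the cube, parallel to a coordinate axis. Primes denote derivatives along it. Let $U_t\subset\mathcal I$ be the relatively open set on which $g_0,\dots,g_t$ are all nonzero. On $U_t$, the quantities of steps $t$ and $t+1$ have locally Lipschitz first derivatives. Statements about second derivatives hold almost everywhere.

Put $z_t=1+\|y_t'\|$. Since $DG$ is $1$-Lipschitz,

$$g_t''=A_ty_t''+e_t,\qquad\|e_t\|\le z_t^2 .\tag{13}$$

A warm-up step $y\mapsto y^+$ satisfies $\|(y^+)'\|\le(1-1/\kappa)\|y'\|+1$ and $\|(y^+)''\|\le(1-1/\kappa)\|y''\|+(1+\|y'\|)^2/\kappa$. Hence $\|y_0'\|\le\kappa$ and $\|y_0''\|\le(1+\kappa)^2$.

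**Step 2: One BFGS step.** We use the norms defined by $H_t$:

- $|g|_t=\|H_t^{1/2}g\|$ for gradients, gradient differences and their derivatives;
- $|s|_t=\|H_t^{-1/2}s\|$ for steps and their derivatives;
- $|X|_t=\|H_t^{-1/2}XH_t^{-1/2}\|$ for inverse BFGS matrices and their derivatives.

On $U_t$, define

$$a_t=\frac{|g_t'|_t}{\sigma_t},\qquad b_t=|H_t'|_t+|(\ln\det H_t)'|,\qquad c_t=\frac{|g_t''|_t}{\sigma_t}+|H_t''|_t .$$

**Lemma B.5.** *Write $\lesssim$ for an inequality up to a factor $C(2\lambda_t)^C$. On $U_{t+1}$,*

$$\sigma_{t+1}\lesssim\sigma_t,\qquad b_{t+1}\lesssim a_t+b_t+z_t,\qquad\sigma_{t+1}a_{t+1}\lesssim\sigma_t(a_t+b_t+z_t),$$

$$\sigma_{t+1}c_{t+1}\lesssim\sigma_t(a_t^2+b_t^2+c_t)+z_t^2+z_{t+1}^2 .$$

*Proof.* Drop the index $t$, and write $+$ for $t+1$. From $s=-Hg$,

$$|s|=\sigma,\qquad|s'|\le\sigma(a+b),\qquad|s''|\le\sigma(c+2ab).$$

From $v=g_+-g$ and (13),

$$v'=A_+s'+\big(DG(x,y_+)-DG(x,y)\big)(x',y'),$$

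$$v''=A_+s''+(A_+-A)A^{-1}(g''-e)+e_+-e .$$

Use $A_+,J\preceq2B$, together with $\|A_+-A\|\le\|s\|$, $\|g''\|\le2\kappa\sigma c$ and (11). We get

$$|v|\le2\sigma,\qquad|v'|\le C\sigma(a+b+z),\qquad|v''|\le C\big(\sigma(c+ab)+z^2+z_+^2\big).$$

Now freeze $H$ and $\sigma$ at the point under consideration. Use these constants to change coordinates so that $H=I$ there, and to divide $s$ and $v$ by $\sigma$. Formula (3) and $\lambda=s^TH^{-1}s/s^Tv$ keep their form. At this point $\|s\|=1$, $\|v\|\le2$ and $s^Tv=1/\lambda$.

The map $\mathcal U$ is built from a fixed number of sums, products and divisions by $s^Tv$. So its derivatives of order at most two in $(H,s,v)$ are $\lesssim1$ in operator norm, independently of $n$. The same holds for the first derivative of $\ln\lambda$. The chain rule gives $|H_+|\lesssim1$ and

$$|H_+'|+|(\ln\lambda)'|\lesssim a+b+z,\qquad|H_+''|\lesssim(a+b+z)^2+c+\frac{z^2+z_+^2}\sigma .$$

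By (6), $B_+\preceq B+J\preceq3B$. Hence the norms at $t$ and $t+1$ agree up to factors $\lesssim1$. The claims follow from $g_+=g+v$, $\ln\det H_+=\ln\det H+\ln\lambda$ and $\sigma\le1$. ∎

We have $z_t\le1+\kappa+\|g_t'\|\le2\kappa(1+\sigma_ta_t)$, and so $\sigma_tz_t\le1+\sigma_ta_t$. By Lemma B.5, the quantity $1+\sigma_t(a_t+b_t)$ grows by at most $C(2\lambda_t)^C$ in step $t$. By (12) and $2\lambda_t\ge1$, we conclude that for $j\le t\le T$,

$$\sigma_ta_t+z_t\le e^{CT},\qquad\sigma_t\le e^{CT}\sigma_j\qquad\text{on }U_t .\tag{14}$$

**Step 3: The determinant weight.** For an absolute constant $p$, let $w_t=(\det H_0/\det H_t)^p$. Then $w_{t+1}=\lambda_t^{-p}w_t$ and $e^{-pT}\le w_t\le2^{pT}$. Put

$$X_t=\int_{U_t}w_t\sigma_t^{3/2}a_t^2,\qquad Y_t=\int_{U_t}w_t\sigma_t^{3/2}(b_t^2+c_t).$$

Lemma B.5 gives

$$\sigma_{t+1}^{3/2}(b_{t+1}^2+c_{t+1})\lesssim\sigma_t^{3/2}(a_t^2+b_t^2+c_t)+z_t^2+z_{t+1}^2 .$$

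Choose $p$ to be the power of $\lambda_t$ hidden in this inequality. The weight cancels that power, and (14) yields

$$Y_{t+1}\le C(X_t+Y_t)+\ell e^{CT}\qquad(t<T).\tag{15}$$

Also $Y_0\le\ell e^{CT}$, because $H_0$ is constant and $\|g_0''\|\le C\kappa^3$.

**Step 4: Integration by parts.** On $U_t$, let $\pi=g_t^TH_tg_t'$ and $\Theta=w_t\sigma_t^{-1/2}\pi$. Dropping the index, we have

$$|\pi|\le\sigma^2a,\quad\pi'\ge\sigma^2(a^2-ab-c),\quad|(\sigma^2)'|\le\sigma^2(2a+b),\quad|w'|\le pbw .$$

Therefore

$$\Theta'\ge w\sigma^{3/2}\Big(\frac{a^2}2-\Big(p+\frac54\Big)ab-c\Big)\ge w\sigma^{3/2}\Big(\frac{a^2}4-(p+2)^2b^2-c\Big).$$

By (14), $|\Theta|\le e^{CT}\sigma_t^{1/2}$. Consider an endpoint of a component of $U_t$ that does not belong to $U_t$. There the run stops at some step $j\le t$. As we approach this endpoint, $\sigma_j\to0$ by continuity, so $\Theta\to0$ by (14).

Integrate over compact subintervals, exhaust each component, and sum. Only the two ends of $\mathcal I$ contribute boundary terms. Thus

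$$X_t\le CY_t+e^{CT}.\tag{16}$$

**Step 5: Conclusion.** By (15) and (16), $X_T\le(1+\ell)e^{CT}$. Hence

$$\int_{U_T}\|g_T'\|^2\le2\kappa^2\int_{U_T}\sigma_T^2a_T^2\le(1+\ell)\,e^{CT}\sup\sigma_T^{1/2}.$$

On the set where the run stops at a step $j\le T$, we have $g_j'=0$ except at isolated points. By (7), the Jacobian error along $\mathcal I$ vanishes almost everywhere on that set. On $U_T$, use (7) with $\|y_T-y^*\|\le2\kappa\sigma_T$, and then (11):

$$\frac1{2\ell}\int_{\mathcal I}\|y_T'-(y^*)'\|^2\le\Big(1+\frac1\ell\Big)e^{CT}\Big(\frac{20n\ln(2\kappa)}T\Big)^{T/4}.$$

Here $1/\ell=10\kappa^2R/\ell$. Average over parallel segments, sum over the $m$ axes, and absorb $10\kappa^2e^{CT}$ into the base of the power. This proves (5). ∎

### B.4 Proof of Theorem 3.6

**Step 1: The problem.** Take $\chi\in C_c^\infty(\mathbb R^2)$ with $\nabla\chi(1,0)=(0,1)$ that vanishes on the disc $\mathcal D=\{\|y\|<(1+a)/2\}$. Put

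$$f(x,y)=\tfrac12\|y\|^2+\tau\chi(y),\qquad\tau=\varepsilon\sin x .$$

For small $\varepsilon$, Assumption 3.1 holds with $\kappa=1+O(\varepsilon)$, and $y^*\equiv0$. Write $u\times v=u^{(1)}v^{(2)}-u^{(2)}v^{(1)}$.

Both methods produce the same $y_1$, $H_1$ and $y_2$. We have

$$s_0=-(1+a)(1,\tau),\qquad y_1=-\big(a,(1+a)\tau\big),\qquad v_0=-\big(1+a,(2+a)\tau\big).$$

At $\tau=0$, $H_1=\mathrm{diag}(1,h)$ and $y_2=by_1$. So $y_1,y_2\in\mathcal D\setminus\{0\}$ for small $\varepsilon$.

By reflection symmetry, the diagonal entries of $H_1$ are even in $\tau$. The secant equation then shows that its off-diagonal entry is $c\tau+O(\tau^2)$, where $c=1-(2+a)/\gamma$. Since $ca+(h-1)(1+a)=b/\gamma$,

$$y_2\times s_1=-\gamma\,y_1\times H_1y_1=-ab\,\tau+O(\tau^2).$$

Let $\psi_t$ be the angle from $y_t$ to $s_{t-1}$, and let $\xi_t=\cot\psi_t$. For small $\varepsilon$, the last display gives $d\psi_2/d\tau\ne0$ on $[-\varepsilon,\varepsilon]$. Hence $\xi_2$ is finite with nonzero $x$-derivative outside a discrete set. In particular, the preimage of a null set under $x\mapsto\xi_2$ is null.

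**Step 2: The angle dynamics.** For L-BFGS and $t\ge2$, we have $v_{t-1}=s_{t-1}$ as long as the iterates stay in $\mathcal D$. Let $u$ be the unit vector along $s_{t-1}$, and let $w\perp u$ be the unit vector with $w\times u=1$. Then $H_t=uu^T+hww^T$, and

$$y_{t+1}=(b\,uu^T-a\,ww^T)\,y_t .$$

So the iterates stay in $\mathcal D\setminus\{0\}$, and each step multiplies their norm by at most $\max\{a,b\}$.

If $y_t=\beta(w+\xi_tu)$, then $y_{t+1}=\beta(-aw+b\xi_tu)$ and $s_t=-\beta\big((1+a)w+(1-b)\xi_tu\big)$. Therefore

$$\xi_{t+1}=\frac{y_{t+1}^Ts_t}{y_{t+1}\times s_t}=\frac{a(1+a)-b(1-b)\xi_t^2}{(a+b)\xi_t}=-\mathcal T(\xi_t),\qquad\mathcal T(\xi)=\vartheta\xi-\frac{(1-\vartheta)\zeta^2}\xi .$$

Since $\mathcal T$ is odd, $\xi_t=(-1)^t\mathcal T^{t-2}(\xi_2)$.

The same formulas give $|y_{t+1}^Ts_t|\le\max\{a,b\}\,|y_t^Ts_t|$, and the change in $f$ is $\frac12(y_t+y_{t+1})^Ts_t$. This verifies the Wolfe conditions stated after the theorem.

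**Step 3: Ergodic averages.** The map $\mathcal T$ is a generalized Boole map. We recall why the Cauchy measure $d\nu=\zeta\,d\xi/(\pi(\xi^2+\zeta^2))$ is invariant and ergodic for it.

The map preserves the upper half-plane and its boundary, and it fixes $i\zeta$. If a bounded function $\varphi$ has Poisson extension $\hat\varphi$, then $\varphi\circ\mathcal T$ has extension $\hat\varphi\circ\mathcal T$. Evaluating at $i\zeta$ proves invariance. Since $\mathcal T$ has degree two, the Schwarz lemma gives $\mathcal T^j\to i\zeta$ on the half-plane. An invariant $\varphi$ therefore has constant extension, which proves ergodicity.

The Poisson formula gives $\int\ln|\xi+ik|\,d\nu=\ln(\zeta+k)$ for $k\ge0$. Now

$$\frac{\|y_{t+1}\|}{\|y_t\|}=\frac{|b\xi_t+ia|}{|\xi_t+i|},\qquad\mathcal T'(\xi)=\frac{\big|\sqrt\vartheta\,\xi+i\sqrt{1-\vartheta}\,\zeta\big|^2}{\xi^2}.$$

The logarithms of these two even functions have $\nu$-means $\ln q$ and $\ln\Lambda$.

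By Birkhoff's theorem and Step 1, for almost every $x$ we have $\|y_t\|^{1/t}\to q$ and $|\xi_t'|^{1/t}\to\Lambda$. Since $\ln(1+\xi^2)$ is $\nu$-integrable, also $(1+\xi_t^2)^{1/t}\to1$. Hence $|\psi_t'|^{1/t}\to\Lambda$.

For $t\ge3$ we have $\|s_{t-1}\|\ge\gamma\|y_{t-1}\|\ge\gamma\|y_t\|$. Therefore

$$|\psi_t'|\le\frac{\|y_t'\|}{\|y_t\|}+\frac{\|s_{t-1}'\|}{\|s_{t-1}\|}\le\frac2\gamma\cdot\frac{\|y_{t-1}'\|+\|y_t'\|}{\|y_t\|}.$$

This proves (i).

**Step 4: Full memory.** For BFGS, $H_1=\mathrm{diag}(1,h)+O(\varepsilon)$, and $H_{t+1}-I=Q_t(H_t-I)Q_t$ for $t\ge1$ while the iterates remain in $\mathcal D$. The spectrum of $H_t$ thus stays in $[1-O(\varepsilon),\,h+O(\varepsilon)]$, uniformly in $t$. Hence $\|I-\gamma H_t\|\le\max\{a,b\}+O(\varepsilon)<1$. By induction, the iterates stay in $\mathcal D$ and converge linearly. Theorem 3.3 with $m=1$ gives (ii). ∎

## C Complexity: proof of Corollary 3.7

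By the choice of $T$, we have $(Cn\ln(2\kappa)/T)^{T/4}\le2^{-T}\le\frac14$.

We first show by induction that $\|\bar y_k-y^*(x_k)\|\le R/2$. Every point of the $k$-th cube is within $\alpha$ of $x_k$, and $\kappa\alpha\le R/8$. So Theorem 3.5 applies conditionally on the past. It gives $\|\bar y_{k+1}-y^*(\tilde x_k)\|\le2^{-T}R\le R/4$. Since $\|x_{k+1}-\tilde x_k\|\le2\alpha$, the induction continues.

By (2) and (4),

$$\|u_k-\nabla\Phi(\tilde x_k)\|\le C_F\|Dy_T-Dy^*\|+2\kappa L_F\|y_T-y^*\| .$$

The second term is at most $\sqrt\epsilon/8$. By (5) and Markov's inequality, the first exceeds $\sqrt\epsilon/8$ with conditional probability at most $\delta/K$. Thus, with probability at least $1-\delta$, the error is at most $\sqrt\epsilon/4$ in each of the first $K$ iterations that is executed.

On this event, a returned point satisfies $\|\nabla\Phi\|\le\sqrt\epsilon$. If iteration $k$ does not return, then $\|u_k\|>\frac34\sqrt\epsilon$ and $\|u_k-\nabla\Phi(x_k)\|\le\sqrt\epsilon/4+L_\Phi\alpha\le\sqrt\epsilon/2$. Hence

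$$\Phi(x_{k+1})\le\Phi(x_k)-\frac{\alpha\sqrt\epsilon}4+\frac{L_\Phi\alpha^2}2\le\Phi(x_k)-\frac{\alpha\sqrt\epsilon}8 .$$

By the definition of $K$, this cannot happen $K$ times. ∎
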